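\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\MEB}{\mathsf{MEB}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Triangle-Inequality Analysis of Sliding-Window Coresets\\ for Minimum Enclosing Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \emph{coreset} for the minimum enclosing ball (MEB) of a point set is a subset whose own MEB, once enlarged by a given factor, covers the whole set. Wang, Li, and Tan (KDD 2019) proved that their SWMEB+ algorithm maintains a $(9.66+\eps)$-coreset over a sliding window, in space independent of the window size. Their proof follows the exact MEBs of substreams through five geometric lemmas and several maximization problems. We give a short proof for the same algorithm that uses only the triangle inequality and yields the better ratio $5+\eps$. It measures distances from the first point of each substream and examines a single deletion made by the algorithm. Separately, we show that one standard Euclidean inequality lowers the ratio to $1+\sqrt2+\eps$.
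\end{abstract}

\section{Introduction}

When a data stream is too long to store, geometric questions about it must be answered from a summary. For the minimum enclosing ball, a natural summary is a \emph{coreset}: a few input points whose MEB covers the input after a bounded expansion. Small coresets can be built offline~\cite{BHI02,BC08} and in append-only streams~\cite{AS10}. The sliding window model~\cite{DGIM02} is harder, since a coreset point may expire before the points it represents.

Wang, Li, and Tan~\cite{WLT19} addressed this with the SWMEB+ algorithm. It runs copies of an append-only algorithm, AOMEB, from different starting times, and discards a copy when its two neighbors have nearly equal radii. Their main result~\cite[Theorem~4]{WLT19} is that, for parameters $\eps_1,\eps_2\in(0,1)$, the output $S_t$ and the window $W_t$ satisfy
\begin{equation}\label{eq:original}
  W_t\subset\bigl(9.66+O(\sqrt{\eps_1}+\sqrt{\eps_2})\bigr)\cdot\MEB(S_t)
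  \qquad\text{at every time } t.
\end{equation}
Their proof passes from the balls the algorithm stores to the exact MEBs of two substreams, bounds how far those can drift apart, and passes back. We show that all three steps can be omitted.

\textbf{Our Results.}
We leave the algorithm unchanged and prove the following.
\begin{itemize}
  \item In Sections~\ref{sec:aomeb} and~\ref{sec:swmebp}, we prove~\eqref{eq:original} with the smaller factor $5+4\eps_1+4\eps_2$ (Theorem~\ref{thm:main}). These two sections contain the entire proof and rely on no outside result.
  \item In Section~\ref{sec:euclid}, which Theorem~\ref{thm:main} does not need, we rederive the space bound for completeness. The inequality used there also improves the factor to $1+\sqrt2+O(\eps_1+\eps_2)$.
  \item In Section~\ref{sec:kernel}, we note that the proofs cover kernelized MEB, and that Theorem~\ref{thm:main} is valid in metric spaces.
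\end{itemize}

\section{Preliminaries and Related Work}

\textbf{Coresets for MEB.}
Let $d$ be the Euclidean distance on $\mathbb{R}^m$. We write $B(\cc,r)$ for the closed ball of radius $r$ about $\cc$, and put $\mu\cdot B(\cc,r)=B(\cc,\mu r)$. For a finite nonempty set $S$, let $\MEB(S)$ be the ball of least radius containing $S$. Enlarging $S$ cannot decrease this radius. We call $S\subseteq P$ a \emph{$\mu$-coreset} of $P$ when $P\subset\mu\cdot\MEB(S)$.

\textbf{Sliding Window Model.}
The point $\pp_t$ arrives at time $t=1,2,\ldots$. For a window size $N$, the window at time $t$ is $W_t=\{\pp_w,\ldots,\pp_t\}$ with $w=\max(1,t-N+1)$. An index smaller than $w$ has \emph{expired}.

\textbf{Related Work.}
We know of no analysis of SWMEB+ besides the original one, but other algorithms have better ratios than~\eqref{eq:original}. Cohen-Addad et al.~\cite{CSS16} maintain two window points that approximate the diameter within $3+\eps$. Such a pair is already a $(7+2\eps)$-coreset. For approximating the MEB itself, Kim~\cite{Kim20} obtains $3+\eps$ and Blank et al.~\cite{Blank26} obtain $1+\sqrt3+\eps$. Giliberti et al.~\cite{GHM26a} reach the optimal $2/\sqrt e+\eps$ with space exponential in $1/\eps$. These theorems do not address the output of SWMEB+.

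The ideas in our proof have clear precedents. The deletion rule of SWMEB+ derives from smooth histograms~\cite{BO07}, which Krauthgamer and Reitblat~\cite{KR19} extended to almost-smooth functions. Measuring distances from the first point is the folklore streaming $2$-approximation for the diameter, and that point also has a special role in~\cite{HMV25}. Closest to our argument is the work of Blank et al.~\cite{Blank26}. They note that the folklore algorithm can be combined with~\cite{KR19}, and their own diameter algorithm drops a point whose arrival falls between two points of similar radius. A two-hop estimate through an older scan also appears in the $k$-center algorithm of~\cite{GHM26b}. Our contribution is to see that such reasoning applies directly to the radii stored by SWMEB+, with no smoothness property, radius guesses, or inductive invariant.

\section{Our Analysis}

We recall the two algorithms of~\cite{WLT19} in turn and prove one lemma about each. The main theorem then follows.

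\subsection{The AOMEB Algorithm}\label{sec:aomeb}

The instance $\mathcal{A}(x)$ of AOMEB reads $\pp_x,\pp_{x+1},\ldots$. After reading $\pp_t$, it holds a set $S[x,t]$ and the ball $B[x,t]=\MEB(S[x,t])$, whose radius we denote by $r[x,t]$. It starts with $S[x,x]=\{\pp_x\}$, and for $t>x$ it sets
\[
  S[x,t]=
  \begin{cases}
    S[x,t-1] & \text{if } \pp_t\in(1+\eps_1)\cdot B[x,t-1],\\
    S[x,t-1]\cup\{\pp_t\} & \text{otherwise.}
  \end{cases}
\]

\textbf{Theoretical Analysis.}
The set only grows, so $\pp_x\in B[x,t]$ and $r[x,t]$ is nondecreasing in $t$. Either branch of the update leaves $\pp_t\in(1+\eps_1)\cdot B[x,t]$.

\begin{lemma}\label{lm:first}
  If $x\le i\le t$, then $d(\pp_x,\pp_i)\le(2+\eps_1)\,r[x,t]$.
\end{lemma}
\begin{proof}
  The center of $B[x,i]$ is within $r[x,i]$ of $\pp_x$ and within $(1+\eps_1)\,r[x,i]$ of $\pp_i$, and $r[x,i]\le r[x,t]$.
\end{proof}

\subsection{The SWMEB+ Algorithm}\label{sec:swmebp}

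SWMEB+ keeps a list of indices $x_1<\cdots<x_s$, initially empty, and runs $\mathcal{A}(x)$ for each listed $x$. The list is renumbered after every change. At time $t$ it does the following.
\begin{itemize}
  \item \textbf{Phase 1:} Append the index $t$.
  \item \textbf{Phase 2:} While $x_2$ exists and has expired, delete $x_1$.
  \item \textbf{Phase 3:} Give $\pp_t$ to every listed instance.
  \item \textbf{Phase 4:} While some $k\le s-2$ has $r[x_k,t]\le(1+\eps_2)\,r[x_{k+2},t]$, delete $x_{k+1}$.
\end{itemize}
It returns $S_t=S[b,t]$, where $b$ is the first unexpired index in the list. This index exists because $t$ is still listed, and by Phase~2 it is $x_1$ or $x_2$. In particular, $S_t\subseteq W_t$.

\textbf{Theoretical Analysis.}
Fix a time $t$, with window start $w$ and returned index $b$. The instance $\mathcal{A}(b)$ has not seen the window points $\pp_w,\ldots,\pp_{b-1}$. The next lemma finds an instance that has seen them.

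\begin{lemma}\label{lm:last}
  If $w<b$, then there are $a<w$ and $u\in[b,t]$ with $r[a,u]\le(1+\eps_2)\,r[b,u]$.
\end{lemma}
\begin{proof}
  The indices $w,\ldots,b-1$ have all been deleted. None has expired, so all were deleted in Phase~4. Consider the last of these deletions, at time $u\le t$. Since it is the last, the deleted index has a left neighbor $a<w$ and a right neighbor that is at least $b$. Hence $b\le u$. As $b$ survives through time $t$, it is that right neighbor. The claimed inequality is the test that caused the deletion.
\end{proof}

\begin{theorem}\label{thm:main}
  At every time $t$, we have $W_t\subset(5+4\eps_1+4\eps_2)\cdot\MEB(S_t)$.
\end{theorem}
\begin{proof}
  Let $r=r[b,t]$ and $w\le i\le t$. If $i\ge b$, then $d(\pp_i,\pp_b)\le(2+\eps_1)\,r$ by Lemma~\ref{lm:first}. If $i<b$, take $a$ and $u$ from Lemma~\ref{lm:last}. Then $a<i<b\le u$ and $r[a,u]\le(1+\eps_2)\,r[b,u]\le(1+\eps_2)\,r$, so Lemma~\ref{lm:first} gives
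  \[
    d(\pp_i,\pp_b)\le d(\pp_a,\pp_i)+d(\pp_a,\pp_b)
    \le 2(2+\eps_1)\,r[a,u]\le 2(2+\eps_1)(1+\eps_2)\,r .
  \]
  Finally, $\pp_b$ is within $r$ of the center of $B[b,t]=\MEB(S_t)$, and $1+2(2+\eps_1)(1+\eps_2)\le5+4\eps_1+4\eps_2$.
\end{proof}

Since $\eps_1\le\sqrt{\eps_1}$ and $\eps_2\le\sqrt{\eps_2}$, this completes the proof of~\eqref{eq:original}.

\subsection{Complexity and a Sharper Ratio}\label{sec:euclid}

The remaining results use one standard Euclidean fact; see~\cite{BHI02} and~\cite[Lemma~2.1]{GHM26a}. We include a proof.

\begin{lemma}\label{lm:pyth}
  If $\MEB(S)=B(\cc,r)$ and $S\subset B(\zz,R)$, then $r^2+d^2(\cc,\zz)\le R^2$.
\end{lemma}
\begin{proof}
  For $0<\lambda<1$, put $\cc_\lambda=(1-\lambda)\cc+\lambda\zz$. By minimality of $r$, some $\qq\in S$ satisfies
  \begin{align*}
    r^2\le d^2(\qq,\cc_\lambda)
    &=(1-\lambda)\,d^2(\qq,\cc)+\lambda\,d^2(\qq,\zz)-\lambda(1-\lambda)\,d^2(\cc,\zz)\\
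    &\le(1-\lambda)\,r^2+\lambda R^2-\lambda(1-\lambda)\,d^2(\cc,\zz).
  \end{align*}
  Thus $r^2+(1-\lambda)\,d^2(\cc,\zz)\le R^2$. Let $\lambda\to0$.
\end{proof}

\textbf{Complexity.}
The counting here follows~\cite{WLT19}. Let $d_{\min}$ and $d_{\max}$ be the least and greatest nonzero distances in the stream, and let $\theta=d_{\max}/d_{\min}$. Every nonzero radius $r[x,t]$ lies in $[d_{\min}/2,\,d_{\max}]$.

Suppose that an instance adds a point, its radius changes from $r$ to $r'$, and its center moves by $\delta$. Then $r'+\delta>(1+\eps_1)r$, so $r'>(1+\eps_1/2)r$ or $\delta>\eps_1r/2$. Lemma~\ref{lm:pyth} gives $r'^2\ge r^2+\delta^2$, so in both cases $r'^2>(1+\eps_1^2/4)\,r^2$. Each instance therefore holds $O(\eps_1^{-2}\log2\theta)$ points.

After Phase~4, each term of $r[x_1,t],r[x_3,t],r[x_5,t],\ldots$ exceeds $1+\eps_2$ times the next, and only the last can be zero. Hence $s=O(\eps_2^{-1}\log2\theta)$. With $\eps_1,\eps_2=\Theta(\eps)$, SWMEB+ stores $O(\eps^{-3}\log^2 2\theta)$ points and makes $O(\eps^{-1}\log2\theta)$ AOMEB updates per arrival. If an AOMEB update is charged $O(m\eps^{-3}\log2\theta)$ time, as it is in~\cite{WLT19}, the time per arrival is $O(m\eps^{-4}\log^2 2\theta)$.

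\textbf{A Sharper Ratio.}
The next lemma is the Cauchy--Schwarz step behind the append-only $\sqrt2$ bounds of~\cite{AS10,WLT19}, stated for an arbitrary expansion factor.

\begin{lemma}\label{lm:grow}
  If $S\subseteq S'$ and $\pp\in\lambda\cdot\MEB(S)$, then $\pp\in\sqrt{\lambda^2+1}\cdot\MEB(S')$.
\end{lemma}
\begin{proof}
  Let $\MEB(S)=B(\cc,r)$ and $\MEB(S')=B(\cc',r')$. By Cauchy--Schwarz and Lemma~\ref{lm:pyth},
  \[
    d(\pp,\cc')\le\lambda r+d(\cc,\cc')\le\sqrt{\lambda^2+1}\,\sqrt{r^2+d^2(\cc,\cc')}\le\sqrt{\lambda^2+1}\;r'. \qedhere
  \]
\end{proof}

Taking $S=S[x,i]$, $S'=S[x,j]$, and $\lambda=1+\eps_1$ recovers the AOMEB guarantee~\cite[Theorem~2]{WLT19}:
\begin{equation}\label{eq:aomeb}
  \pp_i\in(\sqrt2+\eps_1)\cdot B[x,j]\qquad\text{for } x\le i\le j.
\end{equation}

\begin{theorem}\label{thm:sharp}
  At every time $t$, we have $W_t\subset\mu\cdot\MEB(S_t)$, where $\mu=(1+\sqrt2+2\eps_1)(1+\eps_2)$.
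\end{theorem}
\begin{proof}
  The points $\pp_b,\ldots,\pp_t$ are covered by~\eqref{eq:aomeb}. Let $w\le i<b$, and take $a$ and $u$ from Lemma~\ref{lm:last}. For $b\le j\le u$, we have $\pp_i\in(\sqrt2+\eps_1)\cdot B[a,j]$ by~\eqref{eq:aomeb}, and $\pp_j\in(1+\eps_1)\cdot B[a,j]$. Hence
  \[
    d(\pp_i,\pp_j)\le(1+\sqrt2+2\eps_1)\,r[a,u]\le\mu\,r[b,u].
  \]
  So $S[b,u]\subset B(\pp_i,\mu\,r[b,u])$, and Lemma~\ref{lm:pyth} with $\zz=\pp_i$ gives $\pp_i\in\sqrt{\mu^2-1}\cdot B[b,u]$. By Lemma~\ref{lm:grow}, $\pp_i\in\mu\cdot B[b,t]$.
\end{proof}

\subsection{Generalization to Kernelized and Metric MEB}\label{sec:kernel}

The kernelized version of SWMEB+ runs the same procedure on the images of the points in a reproducing kernel Hilbert space. The identity in the proof of Lemma~\ref{lm:pyth} holds in every real Hilbert space. Both theorems and the bound on stored points therefore carry over, with $\theta$ measured in the feature space. Theorem~\ref{thm:main} uses no inner product. It holds in any metric space in which finite sets have smallest enclosing balls, provided that $\MEB(S)$ denotes a fixed choice of such a ball.

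\subsection{Discussion}

The original proof of~\eqref{eq:original} depends on the hemisphere property, the $\sqrt2$ guarantee for AOMEB, a bound on the motion of centers, two lemmas on nested balls, and a smoothness lemma for the exact radius (Lemmas~1--5 and Theorem~2 of~\cite{WLT19}). The smoothness lemma has three cases and requires solving two constrained maximization problems in three variables. The final argument has four more cases.

The proof of Theorem~\ref{thm:main} uses none of these. Smoothness was needed because the exact MEBs of two substreams keep changing after their instances have been compared. We use the comparison only to bound $d(\pp_i,\pp_b)$ by a multiple of $r[b,u]$. That distance is fixed and the radius of $\mathcal{A}(b)$ can only grow, so later arrivals cannot spoil the bound.

\section{Conclusion}

The guarantee of SWMEB+ follows, with ratio $5+\eps$ in place of $9.66+\eps$, from the triangle inequality and the test behind one deletion. In Euclidean and kernel spaces, the same algorithm has ratio at most $1+\sqrt2+\eps$. We do not claim that this constant is tight, and we leave the exact worst-case ratio of SWMEB+ open.

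\end{document}
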